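# Separator Facets of the Connected Subgraph Polytope and a Complete Description for AT-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Álvarez-Miranda, Ljubić and Mutzel modelled the *Maximum Weight Connected Subgraph Problem* (MWCS) with node and root variables, and gave sufficient conditions for their node-separator inequalities to define facets. We give necessary and sufficient conditions, in arbitrary digraphs. For connected undirected graphs we then pass from one separator to a chain of separators. In the space of node variables alone, the chain inequalities with minimal separators are exactly the nontrivial facets whose positive nodes contain no asteroidal triple. Together with nonnegativity, they describe the connected subgraph polytope if and only if the graph is asteroidal-triple-free (AT-free). The description extends to graphs with AT-free blocks, where it shows that the LP bound of the prize-collecting Steiner tree model is exact. For undirected graphs of bounded asteroidal number we give an extended formulation of polynomial size.

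## 1 Introduction

In the *Maximum Weight Connected Subgraph Problem* (MWCS), the nodes of a graph or digraph carry weights of either sign, and one looks for a connected node set of largest weight. The problem is used to detect modules in protein interaction networks [4]. Its connectivity constraints recur in wildlife corridor design [3] and in connected partitioning [10]. Exact methods express these constraints by linear inequalities, so it matters which inequalities are needed and when the list is complete.

Álvarez-Miranda, Ljubić and Mutzel [1] introduced the *generalized node-separator inequalities* for a polytope $\mathscr P$ in node and root variables. Their Proposition 4 shows that such an inequality defines a facet under three assumptions: the digraph is strong, the separator is minimal, and the nodes that still reach the target induce a strong subgraph with at least two nodes.

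Most other work concerns undirected graphs and the polytope $\mathscr Q$ in the node variables alone. Korte, Lovász and Schrader [7] described $\mathscr Q$ for trees by indegree inequalities. Wang, Buchanan and Butenko [13] proved that, in a connected graph, the separator inequality for two nodes defines a facet exactly when the separator is minimal. They also proved that separator inequalities and bounds describe $\mathscr Q$ exactly when the independence number is at most two, and that indegree inequalities suffice exactly for forests. Rehfeldt, Franz and Koch [11] compared LP relaxations and gave a compact description for independence number at most three. Moura, Yaman and Leus [10] introduced a large family containing both separator and indegree inequalities, with sufficient conditions for facets.

**Our Contribution:** We first characterize the facets among the inequalities of [1], in every digraph and for every target node with an in-neighbor (Theorem 1). The other results concern connected undirected graphs.

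- We determine all facets of $\mathscr Q$ whose positive nodes contain no asteroidal triple (Theorem 2). The nontrivial ones are given by chains of minimal separators. They lift to facets of $\mathscr P$, and the undirected facets of [1] are the case of a chain with one node.
- Chain inequalities and nonnegativity describe $\mathscr Q$ if and only if the graph is AT-free (Theorem 3). This class contains all graphs of independence number at most two, and also all interval, permutation and cocomparability graphs [2].
- The description extends to graphs with AT-free blocks, and so includes trees. On these graphs the Steiner tree model has an exact LP bound, and the LP of the separator model is integral once the root is fixed.
- For every fixed bound on the asteroidal number, $\mathscr P$ and $\mathscr Q$ have extended formulations of polynomial size (Theorem 4). The asteroidal number is at most the independence number, so this covers the class treated in [11].

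Our chain facets belong to the family of [10]. What is new is their exact characterization and the proof that no others are needed.

Section 2 defines the polytopes, and Section 3 presents the models and the chain inequalities. The polyhedral results are proved in Section 4.

## 2 The MWCS and Its Polytopes

**Definition 1** *Let $G=(V,A)$ be a loopless digraph with $n\ge2$ nodes and weights $p\in\mathbb Q^V$, at least one of them positive. A* solution *is a pair $(r,S)$ with $r\in S\subseteq V$ such that every node of $S$ is reachable from the* root *$r$ in $G[S]$. The MWCS asks for a solution maximizing $p(S)=\sum_{v\in S}p_v$.*

A solution is encoded by the incidence vectors $x$ of $\{r\}$ and $y$ of $S$. The polytope $\mathscr P$ is the convex hull of these pairs.

An undirected graph $G=(V,E)$ is identified with its bidirection. **All undirected input graphs are assumed to be connected.** A nonempty set $S$ is *connected* if $G[S]$ is. Following [13], let $\mathscr Q=\mathscr Q(G)$ be the convex hull of $0$ and the incidence vectors of the connected sets. The MWCS optimum is $\max\{py\mid y\in\mathscr Q\}$.

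The polytope $\mathscr Q$ contains $0$ and all unit vectors. Hence each facet is either given by some $y_v\ge0$ or has a unique form $\pi y\le1$. We call the latter facets *nontrivial*. For a valid inequality $\pi y\le1$, a node $v$ is *positive* if $\pi_v>0$, and a connected set $S$ is *tight* if $\pi(S)=1$. The inequality defines a facet if and only if the incidence vectors of its tight sets span $\mathbb R^V$.

**Notation and Preliminaries:** We write $S+v$ and $S-v$ for adding and removing a node, and we identify paths with their node sets. A $(k,\ell)$-*separator* is a subset of $V\setminus\{k,\ell\}$ that meets every $(k,\ell)$-path. In an undirected graph, each node of an inclusion-minimal $(k,\ell)$-separator $N$ has neighbors in both the component of $k$ and the component of $\ell$ in $G-N$.

Let $\Gamma[S]$ consist of $S$ and its neighbors. An independent set $K$ is *asteroidal* if, for every $v\in K$, the set $K-v$ lies in one component of $G-\Gamma[v]$. Singletons count as asteroidal. The *asteroidal number* is the largest size of such a set. A graph without an asteroidal triple is *AT-free*.

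## 3 MIP Formulations for the MWCS

### 3.1 The Steiner Tree Model and the Separator Model

The prize-collecting Steiner tree model $(PCStT)$ of [8, 4] adds a node $r_0$ with arcs to the nodes of $G$. It uses arc variables $z$ and the constraints

$$z(\delta^-(v))=y_v\ \ (v\in V),\qquad z(\delta^-(X))\ge y_t\ \ (t\in X\subseteq V),\qquad z(\delta^+(r_0))=1. \tag{1}$$

For $\ell\in V$ and $N\subseteq V-\ell$, let $W_{N,\ell}$ be the set of nodes that can reach $\ell$ in $G-N$. The model $(CUT)$ of [1] consists of $x(V)=1$, $x\le y$ and

$$y(N)+x(W_{N,\ell})\ge y_\ell . \tag{gNSep}$$

We allow every $N\subseteq V-\ell$. If $N$ separates no node from $\ell$, the inequality follows from $x(V)=1$ and $x\le y\le 1$. Both models maximize $py$ over binary variables, and their LP relaxations have variables in $[0,1]$.

### 3.2 Chain Inequalities

Let $G$ be undirected.

**Definition 2** *A sequence $t_1,\dots,t_k$ ($k\ge1$) of distinct, pairwise nonadjacent nodes is* aligned *if every $(t_i,t_l)$-path meets $\Gamma[t_j]$ whenever $i<j<l$. Given an aligned sequence and a $(t_i,t_{i+1})$-separator $N_i$ for each $i<k$, the associated* chain inequality *is*

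$$\sum_{i=1}^k y_{t_i}-\sum_{i=1}^{k-1}y(N_i)\le1. \tag{Chain}$$

For $k=1$ this is an upper bound, and for $k=2$ it is the separator inequality of [13]. In an interval graph, disjoint intervals listed from left to right are aligned. The separators may overlap. For example, one side $T$ of a complete bipartite graph gives $y(T)-(|T|-1)\,y(V\setminus T)\le1$.

**Lemma 1.** *Let $S$ be a connected set containing $t_i$ and $t_l$, where $i\le l$. Then $S$ stays connected when any of $t_i,\dots,t_l$ are added, and $S$ meets each of $N_i,\dots,N_{l-1}$. Consequently,* (Chain) *is valid for $\mathscr Q$.*

*Proof.* The first claim follows from alignment. For $i\le j<l$, the connected set $S\cup\{t_j,t_{j+1}\}$ meets $N_j$, and $N_j$ contains neither $t_j$ nor $t_{j+1}$. So $S$ meets $N_j$.

For validity we may assume that $S$ contains a node of the sequence. Let $t_i$ and $t_l$ be the first and last such nodes. The left-hand side is at most $(l-i+1)-(l-i)=1$. □

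To find aligned sequences we use Tucker's theorem on the consecutive ones property [12]. Let $\mathscr F$ be a family of subsets of a finite set $T$. Say that $u$ and $v$ are *linked avoiding* $w$ if there are $F_1,\dots,F_m\in\mathscr F$, none containing $w$, with $u\in F_1$, $v\in F_m$ and $F_i\cap F_{i+1}\neq\emptyset$ for all $i<m$. The theorem states that $T$ has a linear order in which all members of $\mathscr F$ are intervals if and only if there are no three elements each two of which are linked avoiding the third.

**Lemma 2.** *A nonempty independent set $T$ has an aligned ordering if and only if it contains no asteroidal triple of $G$.*

*Proof.* Three nodes of an aligned sequence violate the asteroidal condition at the middle one.

Conversely, let $\mathscr F=\{T\cap\Gamma[C]\mid C\text{ connected}\}$. Suppose that the sets $F_i=T\cap\Gamma[C_i]$ link $u$ and $v$ avoiding $w$. Each $C_i\cup F_i$ is connected and misses $\Gamma[w]$, and consecutive ones intersect. Thus some $(u,v)$-path misses $\Gamma[w]$. An obstruction in Tucker's theorem would therefore be an asteroidal triple.

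So $T$ has an order in which all members of $\mathscr F$ are intervals. Taking for $C$ any $(t_i,t_l)$-path shows that this order is aligned. □

## 4 Polyhedral Study

### 4.1 Node-Separator Facets in Digraphs

Let $G$ be any digraph, and let $V'$ be the set of nodes that have an in-neighbor. On $\mathscr P$ we have $x(V)=1$, and $y_v=x_v$ for $v\notin V'$. Every affine function on $\mathscr P$ can therefore be written as

$$f=\sum_{r\in V}a_rx_r+\sum_{v\in V'}\omega_v(y_v-x_v),\qquad\text{so that}\quad f(r,S)=a_r+\omega(S-r). \tag{2}$$

Evaluating $f$ on single nodes and single arcs shows that the coefficients are unique. A valid inequality with nonzero slack function defines a facet if and only if every $f$ that vanishes on its tight solutions is a multiple of the slack.

**Theorem 1** *Let $\ell\in V'$, $N\subseteq V-\ell$, $W=W_{N,\ell}$ and $U=V\setminus(W\cup N)$. Then* (gNSep) *defines a facet of $\mathscr P$ if and only if:*

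*(a) every node of $N$ has an out-neighbor in $W$;*

*(b) every node of $N\cap V'$ has an in-neighbor in $U$;*

*(c) for every $v\in(W\cap V')-\ell$ there is $u\in W\cup N$ such that $G[W+u]$ contains both a $(u,v)$-path and a $(u,\ell)$-path avoiding $v$.*

*Proof.* The slack has $\omega_\ell=-1$. No arc leads from $U$ to $W$, so the tight solutions $(r,S)$ are of two types. In the first, $S\subseteq U$. In the second, $\ell\in S$, and either $r\in W$ and $S\cap N=\emptyset$, or $r\notin W$ and $|S\cap N|=1$.

The *entry* of a solution of the second type is $r$ if $r\in W$, and the node of $S\cap N$ otherwise. The entry $u$ reaches every node of $S\cap W$ within $(S\cap W)+u$.

*Necessity.* In each case we find a nonzero function with $\omega_\ell=0$ that vanishes on all tight solutions.

If (a) fails at $u$, no tight solution contains $u$, and we take $x_u$.

If a tight solution contains $u\in N$ as a non-root, then its root lies in $U$, and a path from the root to $u$ stays in $U$ until its last step. So if (b) fails at $u$, we take $y_u-x_u$.

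Suppose that (c) fails at $v$. Let $R$ be the set of nodes $u\in W\cup N$ that reach $v$ in $G[W+u]$. For $u\in R$, every $(u,\ell)$-path in $G[W+u]$ contains $v$. Hence a tight solution contains $v$ exactly when it is of the second type and its entry lies in $R$. We take $y_v-x(R\cap W)-y(R\cap N)$.

*Sufficiency.* Let $f$ vanish on all tight solutions. After subtracting a multiple of the slack we have $\omega_\ell=0$, and we must show $f=0$.

For $v\in(W\cap V')-\ell$, take the union of the two paths in (c), rooted at $u$. It is a tight solution both with and without $v$, so $\omega_v=0$.

For $u\in W\cup N$ let $P_u$ be a $(u,\ell)$-path in $G[W+u]$, which exists by (a). For $u\in U$ let $P_u=\{u\}$. Every $(u,P_u)$ is tight. If $v\in U$ has an in-neighbor $u$, then $(u,P_u+v)$ is tight as well, so $\omega_v=0$. The solutions $(u,P_u)$ also give $a_u=0$ for all $u\in V$.

Finally, each $v\in N\cap V'$ has an in-neighbor $u\in U$ by (b). The tight solution $(u,P_v+u)$ gives $\omega_v=0$. □

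A minimal $(k,\ell)$-separator satisfies (a) and (b), and if $G[W]$ is strong then (c) holds with $u=\ell$. This recovers [1, Proposition 4]. To illustrate (c), take the directed cycle $k,u,v,\ell$ with $N=\{u\}$. The inequality is not a facet. It becomes one when the arc $(u,\ell)$ is added, although $G[W]$ is still not strong.

### 4.2 Facets from Chains of Separators

From now on $G$ is undirected. For integral inequalities the facet property has a simple test.

**Lemma 3.** *Let $\pi y\le1$ be valid for $\mathscr Q$, with $\pi$ integral. It defines a facet if and only if every node lies in a tight set.*

*Proof.* Tight sets that span $\mathbb R^V$ cover $V$.

Conversely, suppose that the tight sets cover $V$ and that some $\omega\ne0$ satisfies $\omega(S)=0$ for all of them. Choose a smallest tight set $S$ containing a node $v$ with $\omega_v\ne0$. It contains a second such node $w$. In a spanning tree of $G[S]$, delete an edge of the $(v,w)$-path. This splits $S$ into two connected sets whose $\pi$-values are integers, at most $1$, with sum $1$. One of them is therefore tight. It contains $v$ or $w$, contrary to the choice of $S$. □

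**Proposition 1** *A chain inequality defines a facet of $\mathscr Q$ if and only if every $N_i$ is a minimal $(t_i,t_{i+1})$-separator. In that case its positive nodes are exactly $t_1,\dots,t_k$.*

*Proof.* If $N_i-v$ is still a separator, the coefficient of $v$ can be raised without losing validity, so $v$ lies in no tight set.

Now let all separators be minimal. Let $L_i$ and $R_i$ be the components of $G-N_i$ containing $t_i$ and $t_{i+1}$, respectively. We claim that

$$t_j\notin L_i\cup N_i\ \ (j>i),\qquad t_j\notin R_i\cup N_i\ \ (j\le i). \tag{3}$$

By symmetry it suffices to prove the first statement, which is clear for $j=i+1$. If it failed for some $j>i+1$, there would be a $(t_i,t_j)$-path inside $L_i+t_j$. This path would miss $\Gamma[t_{i+1}]$, contrary to alignment. In particular, no $t_j$ lies in a separator, which identifies the positive nodes.

Next we claim that

$$L_i\cap N_j=\emptyset\ \ (j\ge i),\qquad R_i\cap N_j=\emptyset\ \ (j\le i). \tag{4}$$

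Again we prove the first statement, and we may assume $j>i$. A node of $L_i\cap N_j$ has a neighbor in $R_j$. Then $L_i\cup R_j$ is connected and contains $t_i$ and $t_{j+1}$, so it meets $\Gamma[t_{i+1}]$. Hence $t_{i+1}$ lies in $L_i\cup N_i$ or in $R_j\cup N_j$, contradicting (3).

We now apply Lemma 3. The singletons $\{t_i\}$ are tight. Put $J_v=\{i\mid v\in N_i\}$, and consider a node $v$ with $J_v\ne\emptyset$.

With $i=\min J_v$, follow a path from $v$ through $L_i$ towards $t_i$. Stop at $t_i$, or earlier at the first further node $w$ with $J_w\ne\emptyset$. In the latter case $\max J_w<i$ by (4), and we repeat the step from $w$. The walk ends at $t_a$, where $a$ is the smallest separator index encountered. A symmetric walk from $v$, using largest indices and the sets $R_i$, ends at some $t_b$.

The sets $J_u$ of the visited nodes are pairwise disjoint subsets of $\{a,\dots,b-1\}$. By Lemma 1, the visited nodes together with $t_a,\dots,t_b$ form a connected set. Its value is at least $(b-a+1)-(b-a)=1$, so it is a tight set containing $v$.

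Every remaining node has coefficient zero. Join it by a path to a nearest node with nonzero coefficient, and add this path to a tight set through that node. The result is again tight. □

The next result is the converse. Its proof combines two standard devices, level cuts of a distance function and systematic sampling.

**Theorem 2** *In every connected undirected graph, the nontrivial facets of $\mathscr Q$ whose positive nodes contain no asteroidal triple are exactly the chain inequalities with minimal separators.*

*Proof.* One inclusion follows from Proposition 1 and Lemma 2. For the other, let $\pi y\le1$ be a facet whose set $T$ of positive nodes contains no asteroidal triple.

The set $T$ is independent (cf. [13]). Indeed, a tight set contains both or neither of two adjacent positive nodes, and such sets cannot span $\mathbb R^V$. By Lemma 2, $T$ has an aligned ordering $t_1,\dots,t_k$.

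Put $c_v=\max\{0,-\pi_v\}$, $s_0=0$ and $s_j=\pi_{t_1}+\dots+\pi_{t_j}$. Since a tight set exists, $s_k\ge1$. Let $d(u,v)$ be the least $c$-weight of a $(u,v)$-path, end nodes included, and define

$$\phi(v)=\min_{1\le i\le k}\{s_{i-1}+d(t_i,v)\}.$$

We claim that

$$s_j-1\le\phi(t_j)\le s_{j-1}\qquad(1\le j\le k). \tag{5}$$

The choice $i=j$ gives the upper bound. For the lower bound, the terms with $i>j$ are at least $s_j$. For $i\le j$, a cheapest $(t_i,t_j)$-path together with $t_i,\dots,t_j$ is connected. Validity of $\pi y\le 1$ then gives $s_j-s_{i-1}-d(t_i,t_j)\le1$. This proves (5).

For $\sigma\in(0,s_k]$, let $\tau(\sigma)$ be the node $t_j$ with $s_{j-1}<\sigma\le s_j$, and put

$$N(\sigma)=\{v\mid \phi(v)-c_v<\sigma\le\phi(v)\}.$$

This set misses $T$, because $c$ vanishes on $T$. If $\sigma+1\le s_k$, then (5) gives

$$\phi(\tau(\sigma))<\sigma\le\phi(\tau(\sigma+1)).$$

In particular, these two nodes differ. On any path from $\tau(\sigma)$ to $\tau(\sigma+1)$, let $v$ be the first node with $\phi(v)\ge\sigma$ and let $u$ be its predecessor. Then $\phi(v)-c_v\le\phi(u)<\sigma$. Thus $N(\sigma)$ is a $(\tau(\sigma),\tau(\sigma+1))$-separator.

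For $\theta\in(0,1]$ let $m=\lfloor s_k-\theta\rfloor$. The nodes $\tau(\theta),\tau(\theta+1),\dots,\tau(\theta+m)$ form a subsequence of $t_1,\dots,t_k$, so they are aligned. With the separators $N(\theta),\dots,N(\theta+m-1)$ they define a chain inequality $\pi^\theta y\le1$. The map $\theta\mapsto\pi^\theta$ is a step function.

Every $\sigma\in(0,s_k]$ is sampled for exactly one $\theta$. We have $\tau(\sigma)=t_j$ on an interval of length $\pi_{t_j}$, and $v\in N(\sigma)$ on an interval of length at most $c_v$. Therefore

$$\int_0^1\pi^\theta_v\,d\theta\ \ge\ \pi_v\qquad\text{for all }v\in V.$$

For each set $S$ that is tight for $\pi$, it follows that $1=\pi(S)\le\int_0^1\pi^\theta(S)\,d\theta\le1$. Let $\pi'$ be a value that $\pi^\theta$ takes on an interval of positive length. Then $\pi'(S)=1$ for all these sets $S$. They span $\mathbb R^V$, so $\pi=\pi'$. The separators are minimal by Proposition 1. □

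These facets carry over to the polytope with root variables.

**Proposition 2** *Let $W$ be connected, $N=\Gamma[W]\setminus W$ and $U=V\setminus\Gamma[W]$. Suppose that every node of $N$ has a neighbor in $U$. Let $\pi y\le1$ be a nontrivial facet of $\mathscr Q(G[W])$, and for $v\in N$ let $\lambda_v=\max\{\pi(Z)\mid Z\subseteq W,\ Z+v\text{ connected}\}$. Then*

$$\sum_{v\in N}\lambda_vy_v+x(W)\ \ge\ \sum_{v\in W}\pi_vy_v \tag{6}$$

*defines a facet of $\mathscr P$.*

*Proof.* For a solution $(r,S)$, take a spanning tree of $G[S]$ rooted at $r$. Assign each node of $S\cap W$ to its nearest ancestor in $N$, if there is one. The nodes assigned to $v$ form a connected set together with $v$, so they contribute at most $\lambda_v$. Unassigned nodes exist only if $r\in W$, and then they form a connected set, which contributes at most $1$. Hence (6) is valid. Its slack is nonzero by the uniqueness in (2).

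Let $ax+\omega y$ vanish on all tight solutions of (6). A tight set of $\pi$ may be rooted at any of its nodes, so $a$ is constant on it. These sets cover $W$. Two of them that contain adjacent nodes must intersect, since otherwise their union would have value $2$. Hence $a$ equals a constant $a_0$ on $W$. As the tight sets span $\mathbb R^W$, we get $\omega=-a_0\pi$ on $W$. After subtracting $a_0$ times the slack, both $a$ and $\omega$ vanish on $W$.

For $v\in N$ let $S_v=Z+v$, where $Z$ attains $\lambda_v$. For $v\in U$ let $S_v=\{v\}$. The tight solution $(v,S_v)$ gives $a_v+\omega_v=0$. For an edge $uv$ with $u\in U$, the set $S_v+u$ is tight with root $u$ and with root $v$, so $\omega_u=\omega_v=0$. Every node outside $W$ lies on such an edge. Thus $a=\omega=0$. □

For the chain $y_\ell\le1$, inequality (6) is (gNSep). For $W=V$, the proposition shows that every chain inequality with minimal separators defines a facet of $\mathscr P$.

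### 4.3 Complete Descriptions

**Theorem 3** *A connected undirected graph $G$ is AT-free if and only if*

$$\mathscr Q(G)=\{y\ge0\mid y\text{ satisfies all chain inequalities}\}.$$

*In that case the nontrivial facets are exactly the chain inequalities with minimal separators.*

*Proof.* If $G$ is AT-free, Theorem 2 applies to every nontrivial facet.

Conversely, let $T$ be an asteroidal triple. Put $\pi=1$ on $T$ and $\pi=-2$ elsewhere, so that $\pi y\le1$ is valid. While some node lies in no tight set, raise its coefficient by one. By integrality this preserves validity. The process ends, because valid coefficients are at most $1$. By Lemma 3 the result is a facet, and its positive nodes include $T$. By Proposition 1 and Lemma 2 it is not a chain inequality. □

A routine gluing argument extends the description across cut nodes. We identify each block of $G$ with its node set.

**Proposition 3** *If every block of $G$ is AT-free, then $\mathscr Q(G)$ is described by $y\ge0$ and the inequalities*

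$$y(V)+\sum_{B\text{ block}}\bigl(\pi^By-y(B)\bigr)\le1, \tag{7}$$

*where each $\pi^By\le1$ ranges over the chain inequalities of $B$ with minimal separators.*

*Proof.* For $y\ge0$, let $g_G(y)$ be the least total weight of a nonnegative combination of incidence vectors of connected sets that equals $y$. Then $y\in\mathscr Q(G)$ if and only if $g_G(y)\le1$. By homogeneity, $g_G(y)$ is the maximum of $\pi y$ over the nontrivial facets.

Let $G$ be the union of two connected graphs $G_1,G_2$ sharing only a node $v$. We claim that $g_G(y)=g_{G_1}(y)+g_{G_2}(y)-y_v$. Restricting a combination to the two sides counts exactly the sets through $v$ twice, and these have total weight $y_v$. Conversely, take a combination on each side. If $y_v>0$, replace the sets $S_1,S_2$ through $v$, of weights $\xi_{S_1},\xi_{S_2}$, by all unions $S_1\cup S_2$, with weights $\xi_{S_1}\xi_{S_2}/y_v$. This proves the claim.

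By induction, $g_G(y)-y(V)=\sum_B(g_B(y)-y(B))$. Now apply Theorem 3 to each block. □

In a tree, choosing $\pi^B$ means choosing one end of the edge $B$, and (7) becomes the indegree inequality of [7]. If the independence number is at most two, all chains have $k\le2$, and Theorem 3 gives the separator description of [13].

### 4.4 Theoretical Comparison of MIP Models

**Proposition 4** *Let every block of the connected undirected graph $G$ be AT-free.*

1. *Every LP solution of $(PCStT)$ has $y\in\mathscr Q$. Hence the LP bound of $(PCStT)$ equals the MWCS optimum.*
2. *Every LP solution of $(CUT)$ with integral $x$ belongs to $\mathscr P$.*

*Proof.* In both parts we verify (7).

1\. Fix a block $B$ and its chain $t_1,\dots,t_k$, $N_1,\dots,N_{k-1}$. For $v\in B$, let $J_v=\{i\mid v\in N_i\}$. Let $\rho_v$ count the indices $i$ for which $v$ lies in a component of $B-N_i$ containing one of $t_{i+1},\dots,t_k$. Put

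$$I_v=\{\rho_v+1,\dots,\rho_v+|J_v|+1\}\subseteq\{1,\dots,k\},\qquad X_j=\{v\in B\mid j\in I_v\}.$$

By Lemma 1 and (3), $I_{t_j}=\{j\}$, so $t_j\in X_j$. For an edge $uv$ of $B$ we have $\rho_v\le\rho_u+|J_u|$ and $\rho_u\le\rho_v+|J_v|$, so $I_u\cap I_v\ne\emptyset$. Thus every edge of $B$ lies inside some $X_j$. Moreover,

$$\sum_j\bigl(y_{t_j}-y(X_j)\bigr)=\pi^By-y(B).$$

Collect the pairs $(t_j,X_j)$ of all blocks, and let $\mu_v$ be the number of collected sets containing $v$. The arc $(r_0,v)$ enters $\mu_v$ of these sets. An arc $(u,v)$ of $G$ enters at most $\mu_v-1$ of them. Summing the cut constraints in (1) over the collected pairs, and using the two equations in (1), gives

$$\sum_{(t,X)}y_t\le1+\sum_{v\in V}(\mu_v-1)y_v .$$

This is (7).

2\. Let $x_r=1$. Then $y_r=1$, and the constraints give $y(N)\ge y_t$ whenever $N$ meets every $(r,t)$-path. Let $r_B$ be the node of the block $B$ nearest to $r$. For $t\in B$, every $(r,t)$-path ends with an $(r_B,t)$-path in $B$.

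Consider the chain of $B$. By Lemma 1, $N_i$ meets all paths from $r_B$ to $\{t_1,\dots,t_i\}$ or all paths from $r_B$ to $\{t_{i+1},\dots,t_k\}$. Hence

$$y(N_i)\ge\min\Bigl\{\max_{j\le i}y_{t_j},\ \max_{j>i}y_{t_j}\Bigr\}.$$

Choose $m$ with $y_{t_m}$ largest. Then $y(N_i)\ge y_{t_i}$ for $i<m$, and $y(N_i)\ge y_{t_{i+1}}$ for $i\ge m$. It follows that $\pi^By\le y_{t_m}\le y_{r_B}$.

The sets $B-r_B$ partition $V-r$, so the left-hand side of (7) is at most $y_r=1$. Thus $y\in\mathscr Q$. Since $y_r=1$, it is a convex combination of connected sets containing $r$, and so $(x,y)\in\mathscr P$. □

The intervals $I_v$ also exhibit a chain facet as a member of the family of [10]: place $v$ in class $\max I_v$ and orient the edges between classes towards the higher class.

Integrality of $x$ is needed in part 2. Take a path with an odd number $n\ge 3$ of nodes and weights $1,-1,1,\dots,-1,1$, whose optimum is $1$. Set $x=\tfrac12$ at both ends, $y=1$ on the positive nodes and $y=\tfrac12$ on the others. Each $W_{N,\ell}$ is a subpath, and each of its two sides contributes at least $\tfrac12$ to the left-hand side of (gNSep). So the point is feasible for the LP of $(CUT)$, with value $(n+3)/4$. In particular, the equality of the two relaxations asserted in [1, Proposition 3] does not hold. To our knowledge, the fact that the arc model can be strictly stronger is due to [11].

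### 4.5 Graphs of Bounded Asteroidal Number

For a node $r$ and a set $K$, let $D(r,K)$ be the set of nodes $u$ such that every connected superset of $K+r$ meets $\Gamma[u]$. Equivalently, $K+r$ is not contained in a component of $G-\Gamma[u]$. The next lemma is a rooted variant, for node subsets, of the dominating targets of Kloks, Kratsch and Müller [6].

**Lemma 4.** *For every solution $(r,S)$ there is a nonempty asteroidal set $K\subseteq S$ with $S\subseteq D(r,K)$.*

*Proof.* Let $C_u$ be the component of $G-\Gamma[u]$ containing $r$, with $C_u=\emptyset$ if $r\in\Gamma[u]$. Let $M\subseteq S$ contain one representative for each inclusion-maximal member of $\{C_u\mid u\in S\}$. Let $K$ be a maximal independent subset of $M$.

For distinct $u,v\in K$ we have $C_u\not\subseteq C_v$, so $C_u$ meets $\Gamma[v]$. Since $v\notin\Gamma[u]$, this gives $v\in C_u$. Hence $K$ is asteroidal.

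Suppose that a connected set $X\supseteq K+r$ misses $\Gamma[u]$ for some $u\in S$. Then $K\subseteq X\subseteq C_u\subseteq C_v$ for some $v\in M$. But $K$ meets $\Gamma[v]$ by maximality, and $C_v$ does not. □

**Theorem 4** *If the connected undirected graph $G$ has asteroidal number at most $\kappa$, then $\mathscr P$ and $\mathscr Q$ are projections of polyhedra with $O(3^\kappa n^{\kappa+1}|E|)$ variables and constraints.*

*Proof.* We describe the valid inequalities by a linear system and then dualize, as in Martin [9]. For $c\ge0$, let $\mathrm{st}_c(Y)$ be the least $c$-weight of a connected superset of $Y$. We claim that $by\le hx$ is valid for $\mathscr P$ if and only if $b=q-c$ for some $q,c\ge0$ with

$$q(D(r,K))-\mathrm{st}_c(K+r)\le h_r\qquad(r\in V,\ K\subseteq V,\ 1\le|K|\le\kappa). \tag{8}$$

Suppose that (8) holds. For a solution $(r,S)$, choose $K$ by Lemma 4. Then $q(S)\le q(D(r,K))$ and $c(S)\ge\mathrm{st}_c(K+r)$, so $b(S)\le h_r$.

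Conversely, let the inequality be valid, and let $q$ and $c$ be the positive and negative parts of $b$. Take a set attaining $\mathrm{st}_c(K+r)$ and add all $u\in D(r,K)$ with $b_u>0$. The result is connected and contains $r$, and its $b$-weight is at least the left-hand side of (8). This proves the claim.

Next we linearize $\mathrm{st}_c$ by the recursion of Dreyfus and Wagner [5]. For each pair $(r,K)$, introduce variables $f(I,v)$ for $\emptyset\ne I\subseteq K$ and $v\in V$, subject to

$$\begin{aligned}
f(\{t\},t)&\le c_t &&(t\in K),\\
f(I,v)&\le f(I,u)+c_v &&(u,v\text{ adjacent}),\\
f(I\cup J,v)&\le f(I,v)+f(J,v)-c_v &&(I\cap J=\emptyset).
\end{aligned}$$

The values $\mathrm{st}_c(I+v)$ are feasible. Conversely, every feasible $f$ satisfies $f(I,v)\le c(X)$ for each tree $X\supseteq I+v$, by induction on $|I|+|X|$. To see this, root $X$ at $v$ and prune the branches that miss $I$. If $I=\{v\}$, use the first constraint. If $v\notin I$ and $v$ has one child, use the second. Otherwise split the tree at $v$ and use the third.

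Thus $\mathrm{st}_c(K+r)$ may be replaced by $f(K,r)$ in (8). There are at most $n^{\kappa+1}$ pairs $(r,K)$, and each needs $O(3^\kappa|E|)$ variables and constraints. So the valid pairs $(b,h)$ form the projection of a cone $M_1b+M_2h+M_3w\le0$ of the stated size.

A point $(x,y)$ with $x(V)=1$ lies in $\mathscr P$ if and only if $by-hx\le0$ on this cone. By Farkas' lemma, this holds if and only if some $\xi\ge0$ satisfies $\xi M_1=y$, $\xi M_2=-x$ and $\xi M_3=0$. This is the formulation of $\mathscr P$. Replacing $x(V)=1$ by $x(V)\le1$ and $0\le y_v\le x(V)$ for all $v$, and projecting onto $y$, gives $\mathscr Q$. □

## 5 Conclusion

We have characterized the node-separator facets of [1] in arbitrary digraphs and extended them, in undirected graphs, to chains of separators. Asteroidal triples are the only reason why the polytope in node variables needs nontrivial facets other than chains. This gives a complete description for AT-free graphs and an exact LP bound for graphs with AT-free blocks. For the polytope with root variables, our complete description is an extended formulation, and we do not give its full list of facets even for AT-free graphs. We have not tested the effect of chain inequalities in a branch-and-cut code.

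## References

1. Álvarez-Miranda, E., Ljubić, I., Mutzel, P.: The maximum weight connected subgraph problem. In: M. Jünger, G. Reinelt (eds.) Facets of Combinatorial Optimization, pp. 245–270. Springer (2013)
2. Corneil, D.G., Olariu, S., Stewart, L.: Asteroidal triple-free graphs. SIAM Journal on Discrete Mathematics **10**, 399–430 (1997)
3. Dilkina, B., Gomes, C.: Solving connected subgraph problems in wildlife conservation. In: CPAIOR, LNCS 6140, pp. 102–116. Springer (2010)
4. Dittrich, M., Klau, G., Rosenwald, A., Dandekar, T., Müller, T.: Identifying functional modules in protein-protein interaction networks: an integrated exact approach. Bioinformatics **24**, i223–i231 (2008)
5. Dreyfus, S.E., Wagner, R.A.: The Steiner problem in graphs. Networks **1**, 195–207 (1971)
6. Kloks, T., Kratsch, D., Müller, H.: On the structure of graphs with bounded asteroidal number. Graphs and Combinatorics **17**, 295–306 (2001)
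7. Korte, B., Lovász, L., Schrader, R.: Greedoids. Springer (1991)
8. Ljubić, I., Weiskircher, R., Pferschy, U., Klau, G., Mutzel, P., Fischetti, M.: An algorithmic framework for the exact solution of the prize-collecting Steiner tree problem. Mathematical Programming **105**, 427–449 (2006)
9. Martin, R.K.: Using separation algorithms to generate mixed integer model reformulations. Operations Research Letters **10**, 119–128 (1991)
10. Moura, P.F.S., Yaman, H., Leus, R.: On the connected (sub)partition polytope. arXiv:2401.01716 (version of December 2025)
11. Rehfeldt, D., Franz, H., Koch, T.: Optimal connected subgraphs: Integer programming formulations and polyhedra. Networks **80**(3), 314–332 (2022)
12. Tucker, A.: A structure theorem for the consecutive 1's property. Journal of Combinatorial Theory, Series B **12**, 153–162 (1972)
13. Wang, Y., Buchanan, A., Butenko, S.: On imposing connectivity constraints in integer programs. Mathematical Programming **166**, 241–271 (2017)
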